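# The Memory Cost of Saving a Lookup in Multi-hop Traversal

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with an external memory can follow $h$ hops in a knowledge graph by making $h$ lookups in turn. We determine how much memory it needs to make fewer. Consider a random graph with $N$ entities and $R$ relations. Assume that $N$ and $R$ are large compared with $h$, the number of lookups and the bucket size, and that the network weights hold only a small fraction of the graph. We prove that answering half of all $h$-hop queries with $t$ lookups requires $NR^{\lceil h/t\rceil}$ buckets, up to a constant factor when $h,t$ are fixed and buckets have $\Theta(\log N)$ bits. Tabulating short paths attains this bound. In particular, saving one lookup costs as much memory as saving half of them. The lower bound allows arbitrary learned hash functions, encodings and computation. Under the same assumptions, a network with fewer than $h$ memory layers needs about $NR^{1+1/t}$ buckets, even if it reads many buckets per layer. We also prove the exponent $\lceil h/t\rceil$ for error-free spam classification and butterfly reachability, where the known cell-probe exponent was $\Omega(h/t)$.

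## 1 Introduction

An external memory lets a small network use far more facts than its weights can hold. Panigrahy et al. (2021) formalized this with SketchMem, which attaches a hash table of trainable vectors to each layer. Their analysis concerns a single key-value lookup. Their experiments also include tasks that combine several facts, such as traversing a hidden knowledge graph and finding a spam token in a document.

The direct solution to these tasks makes one lookup per fact. One might hope that training finds something cheaper. A bucket can hold a sketch of many facts, the hash functions can be learned, and the network can decode several buckets jointly. We study this possibility through two problems modeled on those experiments.

**Problem 1.1** (Hidden graph traversal)**.** *Each relation $r\in[R]$ is an independent uniformly random permutation $f_r$ of the entities $[N]$. A uniformly random query $(v_0,r_1,\dots,r_h)$ asks for $v_h$, where $v_i=f_{r_i}(v_{i-1})$. The network must be correct with probability at least $1/2$.*

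**Problem 1.2** (Flagged paths)**.** *The permutations $f_{i,r}$ are fixed and public, and may depend on the hop $i$. The data is one flag bit for each triple $(i,v,r)$. A query $(v_0,r_1,\dots,r_h)$ asks whether any of the triples $(i,v_{i-1},r_i)$ on its path is flagged. The network must always be correct. For $N=1$ this asks whether a document of $h$ tokens contains a spam token.*

With $t$ lookups, both problems can be solved by storing the answers for all paths of $\lceil h/t\rceil$ hops (Claim 3.1). We show that this exponent cannot be improved. Every solution needs
$$M\ \ge\ N\,(R/H^{C})^{\lceil h/t\rceil}$$
buckets of $w$ bits (Claims 3.5 and 3.7). Here $C$ is an absolute constant, $H=htw/\log N$ for Problem 1.1, and $H=htw$ for Problem 1.2. We assume that $w\ge\log(NR)$, that $R\ge H^C$, and that the weights hold at most an $H^{-C}$ fraction of the data. For Problem 1.1 we also assume $N\ge t^{Ct}H^C$. Sec. 2 states these conditions exactly.

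The new part of this bound is the ceiling. Communication arguments give exponents of order $h/t$ for Problem 1.2 (Miltersen et al., 1998; Pătraşcu, 2011). Even the exact exponent $h/t$ would let a network drop one of its $h$ lookups at the price of a factor $R^{1/(h-1)}$ in memory. The true factor is $R$, up to powers of $H$.

We also examine the advice of Panigrahy et al. (2021) to access memory at every layer. Under the same assumptions, solving Problem 1.1 with fewer than $h$ memory layers takes $NR^{1+1/t}/H^C$ buckets, even when $t\ge h$ (Claim 3.8). We do not know whether this second bound is tight.

Sec. 2 defines the model and Sec. 3 contains the proofs. Sec. 4 applies the bounds to concrete tasks, and Sec. 5 compares them with earlier work.

## 2 Architecture

A *memory network* has $b$ bits of weights and a table of $M\ge1$ buckets with $w$ bits each. The weights and the bucket contents are arbitrary functions of the data. A query passes through $L\ge 1$ memory layers. Each layer reads a set of buckets, chosen as an arbitrary function of the query, the weights and the contents read by earlier layers. At most $t$ buckets are read in total. The output is an arbitrary function of the query, the weights and everything read.

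This is the cell-probe model (Yao, 1981) with $b$ bits available for free. At finite precision it includes SketchMem with $k$ hash functions per layer, for which $t=kL$. It also includes recurrent networks that share one table across steps, and learned addressing such as product keys (Lample et al., 2019), with the keys counted as weights.

Write $S_\ell(q)$ for the set of buckets that query $q$ reads in its first $\ell$ layers. Thus $S_0(q)=\emptyset$, and $S_\ell(q)=S_L(q)$ for $\ell>L$. By adding a dummy read we may assume $S_L(q)\neq\emptyset$. We fix any data-independent randomness, such as random hyperplanes, by averaging.

**Assumptions.** Logarithms are to base 2. Throughout, $h\ge2$, $w\ge\log(NR)$ and $a=\lceil h/t\rceil$. For a sufficiently large absolute constant $C$ we assume
$$H=\frac{htw}{\log N},\qquad R\ge H^C,\qquad N\ge t^{Ct}H^C,\qquad b\le \frac{NR\log N}{H^C}\tag{A1}$$
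in Problem 1.1, and
$$H=htw,\qquad R\ge H^C,\qquad b\le \frac{NR}{H^C}\tag{A2}$$
in Problem 1.2. Since $H\ge ht\ge2$, powers of $H$ absorb absolute constants. All our lower bounds are at most $NR^h$, so we may assume $M\le NR^h$ when proving them.

**Notation.** We work with queries in $\Omega=[N]\times\mathcal R_1\times\dots\times\mathcal R_h$, where each $\mathcal R_i\subseteq[R]$ has size $\rho$. In Problem 1.2, $\mathcal R_i=[R]$. In Problem 1.1 the $\mathcal R_i$ will be disjoint, with $\rho=\lfloor R/h\rfloor$. Let $P$ be the uniform measure on $\Omega$, and call $P(X)$ the *mass* of $X$.

A *hop-$i$ edge* is an element of $[N]\times\mathcal R_i$, so each hop has $n=N\rho$ edges. Query $q$ uses the edge $E_i(q)=(v_{i-1},r_i)$, whose *head* is $v_i$. Given $r_1,\dots,r_h$, each $v_i$ is uniform. Hence for nonempty $I\subseteq[h]$ and any edges $e_i$,
$$P\big(E_i=e_i\text{ for all }i\in I\big)\le\frac1{N\rho^{|I|}},\tag{1}$$
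with equality when $|I|=1$. Finally, set
$$\epsilon=\frac1{16h},\qquad \delta=\frac{\epsilon}{4t},\qquad D=C_1H^4,\qquad K=\frac{t^2n}{D},\qquad K_0=\frac{\delta n}{2D^2},$$
where $C_1$ is a large absolute constant chosen before $C$.

## 3 Formal Guarantees for Problems involving Several Lookups

We begin with the upper bound.

**Claim 3.1.** *With at most $t$ layers and one read per layer, Problem 1.1 can be solved without error using $2NR^a$ buckets, and Problem 1.2 using $tNR^a$ buckets.*

*Proof.* Cut the path into at most $t$ segments of at most $a$ hops. For Problem 1.1, store the endpoint of every path of at most $a$ hops, and follow the segments in turn. For Problem 1.2, keep one table per segment, recording for each possible subpath whether it contains a flag. □

The lower bounds rest on a compression argument: a small sample of the memory cannot reveal many edges. Sampling buckets independently is too crude, because the queries that survive may crowd onto a few edges. We first group buckets that tend to be read together into *bundles*, and then sample bundles. This will force each edge of a typical path to be nearly determined by one bundle. Assigning whole edges to bundles produces the ceiling.

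### 3.1 Bundles

The next claim is stated for a finite set of abstract *atoms*. Until Sec. 3.3 the atoms are buckets.

Let $X\subseteq\Omega$ be nonempty, and let each $q\in X$ have a nonempty set $\Gamma(q)$ of at most $t$ atoms. Given partitions $\mathcal P(q)$ of the sets $\Gamma(q)$, call their parts *bundles*. For a collection $\mathcal T$ of bundles and a single bundle $B$, put
$$\mu(\mathcal T)=P\big(q\in X,\ \mathcal T\subseteq\mathcal P(q)\big),\qquad \mu(B)=\mu(\{B\}),\qquad \nu(B)=\frac{\mu(B)}{\sum_{B'}\mu(B')}.$$
The denominator is at most $t$, so $\mu(B)\le t\nu(B)$.

**Claim 3.2.** *Let $\pi$ be a nonnegative function on atoms with sum at most $1$. The partitions can be chosen so that every $q\in X$, outside a set of mass at most $\epsilon$, satisfies*
$$2K_0\,\nu(B)\ \ge\ \prod_{c\in B}\big(\delta K_0\pi(c)\big)\qquad\text{for all }B\in\mathcal P(q),\tag{2}$$
$$\mu(\mathcal T)\ \le\ \frac{2}{\delta K_0}\prod_{B\in\mathcal T}\big(tK_0\nu(B)\big)\qquad\text{for all }\mathcal T\subseteq\mathcal P(q)\text{ with }|\mathcal T|\ge2.\tag{3}$$

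We call such queries *stable*.

*Proof.* Maximize
$$\Phi(\mathcal P,\lambda)=\frac1{|\Omega|}\sum_{q\in X}\ \sum_{B\in\mathcal P(q)}\log\big(K_0\lambda(B)\big)$$
over all choices of partitions and all nonnegative functions $\lambda$ on sets of atoms with sum at most $1$. For fixed partitions, Gibbs' inequality shows that $\lambda=\nu$ is optimal. There are finitely many choices of partitions, so a maximizer $(\mathcal P,\nu)$ exists.

Let $\nu_1(\{c\})=\pi(c)$, with $\nu_1=0$ on all other sets. Let
$$\nu_2(B)=\sum_{\mathcal T:\ |\mathcal T|\ge2,\ \bigcup\mathcal T=B}t^{-|\mathcal T|}\mu(\mathcal T).$$
The sum of $\nu_2$ is at most $\sum_{j\ge2}\binom tj t^{-j}<1$. Therefore $\lambda=(1-2\delta)\nu+\delta\nu_1+\delta\nu_2$ is admissible.

Replace $\nu$ by $\lambda$, and make one change to the partition of each unstable query. If (2) fails for some $B$, split $B$ into singletons. Otherwise (3) fails for some $\mathcal T$, and we merge $\mathcal T$ into one bundle. In both cases, the product of $K_0\lambda$ over the new bundles exceeds twice the product of $K_0\nu$ over the bundles they replace. So the change gains at least $1$ in that query's sum.

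Each unchanged bundle loses at most $-\log(1-2\delta)\le4\delta$. Thus $\Phi$ changes by at least $P(\text{unstable})-4\delta t$. By maximality, $P(\text{unstable})\le4\delta t=\epsilon$. □

Fix these partitions. Say that a bundle $B$ *owns* the hop-$i$ edge $e$ if
$$P\big(q\in X,\ B\in\mathcal P(q),\ E_i(q)=e\big)>t\nu(B)/D .$$
Since $\mu(B)\le t\nu(B)$, a bundle owns at most $D$ edges of each hop. Let $G_i$ be the set of stable queries $q$ such that no bundle of $\mathcal P(q)$ owns $E_i(q)$.

Sample each bundle independently with probability $p_B=\min\{1,K\nu(B)\}$, and let $\xi_B$ indicate that $B$ is sampled. For a query $q\in X$ and a hop-$i$ edge $e$, define
$$\omega(q)=\prod_{B\in\mathcal P(q)}\frac{\xi_B}{p_B},\qquad V_e=\frac n{|\Omega|}\sum_{q\in G_i:\ E_i(q)=e}\omega(q).$$
If $V_e>0$, some query through $e$ has all its bundles in the sample.

**Claim 3.3.** *If $P(G_i)\ge\epsilon$, the expected number of hop-$i$ edges with $V_e\ge\epsilon/4$ is at least $\epsilon n/24$.*

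*Proof.* The mean of $V_e$ is $g_e=P(G_i\mid E_i=e)$. We show that its variance is at most $2g_e$.

Let $\mathcal T_0$ be the set of bundles with $p_B<1$ that are common to $q$ and $q'$. The covariance of $\omega(q)$ and $\omega(q')$ is $\prod_{B\in\mathcal T_0}(K\nu(B))^{-1}-1$, which vanishes when $\mathcal T_0$ is empty. Hence
$$\operatorname{Var}V_e\le\frac{n^2}{|\Omega|}\sum_{q\in G_i:\ E_i(q)=e}\ \ \sum_{\emptyset\ne\mathcal T\subseteq\mathcal P(q)}\frac{P\big(q'\in X,\ \mathcal T\subseteq\mathcal P(q'),\ E_i(q')=e\big)}{\prod_{B\in\mathcal T}K\nu(B)}.$$

No bundle of $q$ owns $e$. So each term with $|\mathcal T|=1$ is at most $t/(DK)=1/(tn)$, and these terms sum to at most $1/n$.

For $j\ge2$ there are at most $t^j/j!$ terms with $|\mathcal T|=j$. By (3), each is at most $\frac2{\delta K_0}(tK_0/K)^j$. Put $x=t^2K_0/K=\delta/(2D)\le1$. These terms sum to at most
$$\frac2{\delta K_0}\sum_{j\ge2}\frac{x^j}{j!}\le\frac{2x^2}{\delta K_0}=\frac1n .$$
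Thus $\operatorname{Var}V_e\le2g_e$.

The Paley–Zygmund inequality gives
$$\Pr[V_e\ge g_e/2]\ge \frac{g_e}{4(g_e+2)}\ge \frac{g_e}{12}.$$
The $g_e$ sum to at least $\epsilon n$, so those with $g_e\ge\epsilon/2$ sum to at least $\epsilon n/2$. Summing over these edges proves the claim. □

We will use Claim 3.3 to show that every $G_i$ is small. The next claim turns this into a bound on the memory.

**Claim 3.4.** *Let the atoms be the buckets, with $\pi=1/M$. If $P(X)\ge1/4$ and $P(G_i)<\epsilon$ for all $i$, then $M\ge N(R/H^C)^a$.*

*Proof.* Put $\beta=M/(\delta K_0)$. By (2), a bundle of size $s$ that occurs in a stable query has $\nu(B)\ge\beta^{-s}/(2K_0)$. So there are at most $2K_0\beta^s$ such bundles.

The stable queries outside $G_1\cup\dots\cup G_h$ have mass at least $1/4-(h+1)\epsilon>1/8$. All $h$ edges of such a query are owned by its bundles. The sizes of these bundles sum to at most $t$, and $(a-1)t<h$. Therefore one of them, of some size $s$, owns at least $j=(a-1)s+1$ of the query's edges.

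For a fixed bundle, there are at most $h^j$ ways to choose $j$ hops and at most $D^j$ ways to choose an owned edge at each. By (1), the bundle accounts for mass at most $(hD/\rho)^j/N$. With $\gamma=\beta(hD/\rho)^{a-1}$, we obtain
$$\frac18<\sum_{s=1}^t\frac{2K_0\beta^s}{N}\Big(\frac{hD}\rho\Big)^{(a-1)s+1}=\frac{\delta h}{D}\sum_{s=1}^t\gamma^s .$$
Since $\delta ht=1/64$, this forces $\gamma>1$. Hence
$$M>N\cdot\frac{\delta^2\rho}{2D^2}\cdot\Big(\frac{\rho}{hD}\Big)^{a-1}\ge N(R/H^C)^a.\qquad\square$$

### 3.2 Flagged paths

Call a sample *small* if it contains at most $96K/\epsilon$ bundles. By Markov's inequality, a sample fails to be small with probability at most $\epsilon/96$.

The *record* of a bucket is its address and content. The *description* of a sample starts with the network weights. For each sampled bundle $B$, it then lists the records of its atoms and the two integers $|\Omega|\mu(B)$ and $|\Omega|\sum_{B'}\mu(B')$, which determine $p_B$. Both $M$ and $|\Omega|$ are at most $NR^h\le2^{hw}$, so a bundle takes $O(thw)$ bits. A small sample therefore has a description of length
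$$b+O(thwK/\epsilon)=b+O(t^3h^2wn/D).\tag{4}$$
From now on let $m=\lceil\epsilon n/48\rceil$.

**Claim 3.5.** *Under (A2), every memory network that solves Problem 1.2 with $t$ reads has $M\ge N(R/H^C)^{\lceil h/t\rceil}$.*

*Proof.* Flag each edge of each hop independently with probability $1/(2h)$. Call a query *clean* if its path has no flag. Each query is clean with probability at least $1/2$. So with probability at least $1/3$, the clean queries have mass at least $1/4$.

Define a decoder for hop $i$ as follows. It reads a bit string as a description and tries to run the network on every query, using only the listed buckets. It outputs $E_i(q)$ for each $q$ whose run finishes with the answer "clean".

If a fixed string yields at least $m$ edges, they are all unflagged with probability at most $2^{-m/(2h)}$. Take a union bound over all hops and all strings of at most $m/(4h)$ bits. The total is at most $2h\,2^{-m/(4h)}$, which is below $1/3$ by (A2). We can therefore fix the flags so that:

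- the set $X$ of clean queries has mass at least $1/4$;
- no string of at most $m/(4h)$ bits makes a decoder output $m$ or more edges, all unflagged.

Apply Claim 3.2 with $\Gamma(q)=S_L(q)$ and $\pi=1/M$, and suppose that $P(G_i)\ge\epsilon$. Samples that are not small contribute at most $\epsilon n/96$ to the expectation in Claim 3.3. So some small sample has $V_e>0$ for at least $m$ hop-$i$ edges.

On the description of this sample, the decoder outputs all those edges. Every edge it outputs is unflagged, because the network is always correct. By (4), (A2) and the choice of $D$, the description has at most $m/(4h)$ bits. This contradicts the choice of flags. Hence $P(G_i)<\epsilon$ for all $i$, and Claim 3.4 applies. □

### 3.3 Hidden graphs

In Problem 1.1 the network may be wrong on half of the queries, and a decoder cannot tell which half. We let the queries vote, which yields a short list of candidates for the head of each edge.

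We define two voting rules. The second is needed only in Sec. 3.4, and it uses a new kind of atom. A *hop-$j$ tag* is a pair $(A,e)$, where $A$ is a nonempty set of at most $t$ buckets and $e$ is a hop-$j$ edge. Its record consists of $e$ and the records of the buckets in $A$.

A *ballot* of a query $q$ is a pair $(\Gamma,v)$, where $\Gamma$ is a set of atoms and $v$ is an entity.

- **Answer rule at hop $i$.** The only ballot of $q$ is $(S_L(q),v)$, where $v$ is the result of applying $f_{r_{i+1}}^{-1}\circ\dots\circ f_{r_h}^{-1}$ to the network's output.
- **Tag rule at hop $i<h$.** We are given a family $\mathcal F$ of hop-$(i+1)$ tags in which each set $A$ occurs at most $D$ times. For each $\tau=(A,(v,r))\in\mathcal F$ with $A\subseteq S_i(q)$, query $q$ has the ballot $\big(\{\tau\}\cup(S_{i-1}(q)\setminus A),\,v\big)$.

Under either rule a query has at most $2^tD$ ballots. Each ballot has at most $t$ atoms, and their records involve at most $t$ buckets and one edge. So (4) still holds. A ballot of $q$ at hop $i$ is *truthful* if $v$ is the entity $v_i$ on the path of $q$.

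**Claim 3.6.** *Suppose a network solves Problem 1.1 and (A1) holds. There are disjoint sets $\mathcal R_1,\dots,\mathcal R_h$ and a graph with the following properties.*

1. *The correctly answered queries have mass at least $1/4$ in $\Omega$.*
2. *Take either rule at a hop $i$, and any nonempty set $X$ of queries, each with a chosen truthful ballot $(\Gamma(q),v_i)$. For any $\pi$, the partitions of Claim 3.2 satisfy $P(G_i)<\epsilon$.*

*Proof.* **Choosing the relations.** A random query has distinct relations with probability at least $1-h^2/R\ge0.9$. The accuracy on such queries is therefore at least $0.4$. A random query from random disjoint sets $\mathcal R_i$ has exactly this distribution, so we can fix the $\mathcal R_i$ with expected accuracy at least $0.4$ on $\Omega$. Property 1 then holds for at least $1/5$ of all graphs.

**Predictors.** A *predictor* for hop $i$ is a fixed map that receives a bit string and the permutations $f_r$ with $r\notin\mathcal R_i$. It outputs a list of at most $\sqrt N$ entities for each hop-$i$ edge. It *succeeds* on a graph if, for some string of at most $\frac m8\log N$ bits, at least $m$ lists contain the head of their edge.

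A random permutation takes $j$ prescribed values with probability at most $(N-j)!/N!\le(3/N)^j$. Condition on the permutations outside $\mathcal R_i$, and take a union bound over strings and sets of $m$ edges. The predictor succeeds with probability at most
$$2N^{m/8}\binom nm\Big(\frac3{\sqrt N}\Big)^m\le2N^{m/8}\Big(\frac{432}{\epsilon\sqrt N}\Big)^m\le2N^{-m/8}<\frac1{10h},$$
where the last two steps use (A1).

We define one predictor for each rule and each hop $i$. It reads its string as the description of a sample. For every $q\in\Omega$ and every collection $\mathcal Q$ of disjoint listed bundles, it tests whether $\bigcup\mathcal Q$ is the atom set of a ballot $(\Gamma,v)$ of $q$. If so, it adds
$$\frac n{|\Omega|}\prod_{B\in\mathcal Q}\frac1{p_B}$$
to the score of $v$ at the edge $E_i(q)$. The list of an edge consists of the entities with score at least $\epsilon/4$. If there are more than $\sqrt N$ of them, or the string is malformed, the list is empty.

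The predictor has enough information to do this. It computes $E_i(q)$ from the relations of earlier hops. It runs the network using the records in $\bigcup\mathcal Q$, and rejects if a required content is missing.

- For the answer rule, it runs all layers and then inverts the relations of later hops.
- For the tag rule, it runs $i-1$ layers, which determine the addresses in $S_i(q)$. It does not need to know $\mathcal F$, because every tag in an actual sample belongs to $\mathcal F$.

There are fewer than $2h$ predictors. Fix a graph that has property 1 and on which none of them succeeds.

**Property 2.** Suppose that $P(G_i)\ge\epsilon$, and give the corresponding predictor the description of a random sample. The chosen ballots are truthful, so the head of each edge $e$ receives a score of at least $V_e$.

Let $Y_e$ be the total score at $e$. Each partition of each ballot contributes at most $n/|\Omega|$ in expectation. There are $|\Omega|/n$ queries through $e$, and a ballot has at most $t^t$ partitions. So $\mathbb E\,Y_e\le J:=(2t)^tD$, and $\Pr[Y_e>96J/\epsilon]\le\epsilon/96$.

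Count the edges with $V_e\ge\epsilon/4$ and $Y_e\le96J/\epsilon$, taking the count to be zero when the sample is not small. By Claim 3.3, the expected count is at least
$$\frac{\epsilon n}{24}-\frac{\epsilon n}{96}-\frac{\epsilon n}{96}=\frac{\epsilon n}{48}.$$
So some small sample has at least $m$ such edges. At each of them, the number of entities with score at least $\epsilon/4$ is at most $384J/\epsilon^2$, which is at most $\sqrt N$ by (A1). The head is one of these entities.

By (4), (A1) and the choice of $D$, the description has at most $\frac m8\log N$ bits. The predictor thus succeeds, a contradiction. □

**Claim 3.7.** *Under (A1), every memory network that solves Problem 1.1 with $t$ reads has $M\ge N(R/H^C)^{\lceil h/t\rceil}$.*

*Proof.* Take the graph of Claim 3.6. Let $X$ be the set of correctly answered queries, and apply Claim 3.2 once, with $\Gamma(q)=S_L(q)$ and $\pi=1/M$. At every hop, the answer rule gives each $q\in X$ a truthful ballot with this same atom set. Hence $P(G_i)<\epsilon$ for all $i$, and Claim 3.4 applies. □

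### 3.4 Fewer layers than hops

For $t\ge h$, Claim 3.7 says only that the graph must be stored. The order of the reads still matters in this range.

**Claim 3.8.** *Under (A1), every memory network that solves Problem 1.1 with $t$ reads in $L<h$ layers has $M\ge NR^{1+1/t}/H^C$.*

*Proof.* Take the graph of Claim 3.6 and put $\beta=(\delta\rho)^{1/t}\ge1$. Since $\delta K_0\beta/2\ge NR^{1+1/t}/H^C$, it suffices to derive a contradiction from $M\le\delta K_0\beta/2$.

In every use of Claim 3.2 below, each bucket $c$ has $\pi(c)=1/(2M)$, so that $\delta K_0\pi(c)\ge1/\beta$. By (2), at most $2K_0\beta^s$ bundles made of $s$ buckets and no tag occur in stable queries.

We prove the following statement for $i=h,h-1,\dots,1$. Informally, it says that the addresses of the first $i-1$ layers already reveal the $i$-th edge.

> $(*_i)$ There is a family $\mathcal F_i$ of hop-$i$ tags in which each set occurs at most $D$ times, and at most $2K_0\beta^s$ sets of each size $s$ occur. The queries $q$ that have a tag $(A,E_i(q))\in\mathcal F_i$ with $A\subseteq S_{i-1}(q)$ have mass at least $\frac14-3\epsilon(h-i+1)$.

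For $i=1$ this mass is at least $1/16$. That is impossible, because $A$ is nonempty and $S_0(q)=\emptyset$.

**The case $i=h$.** Use the answer rule at hop $h$, with $X$ the set of correctly answered queries. Let $\mathcal F_h$ consist of the pairs $(B,e)$ where $B$ occurs in a stable query and owns the hop-$h$ edge $e$. By Claims 3.2 and 3.6, the stable queries outside $G_h$ have mass at least $1/4-2\epsilon$. Their bundles lie in $S_L(q)=S_{h-1}(q)$. This proves $(*_h)$.

**From $i+1$ to $i$.** Let $X$ be the set of queries in $(*_{i+1})$. For each $q\in X$, choose a tag $\tau=(A,E_{i+1}(q))\in\mathcal F_{i+1}$ with $A\subseteq S_i(q)$. Since $E_{i+1}(q)=(v_i,r_{i+1})$, the tag rule at hop $i$ gives a truthful ballot with
$$\Gamma(q)=\{\tau\}\cup\big(S_{i-1}(q)\setminus A\big).$$
For tags in $\mathcal F_{i+1}$, put $\pi(A,e)=1/(4tDK_0\beta^{|A|})$. These values sum to at most $1/2$, so Claim 3.2 applies. By Claims 3.2 and 3.6, outside a set of mass $2\epsilon$, every $q\in X$ is stable and has a bundle that owns $E_i(q)$.

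We show that this bundle rarely contains the tag. Let $B$ be a bundle of a stable query $q$, and suppose it contains the tag $(A,e)$. The set $A$ and the other atoms of $B$ are disjoint subsets of $S_L(q)$. So (2) gives
$$2K_0\nu(B)\ge\frac{\delta}{4tD}\,\beta^{-t},$$
and there are at most $8tDK_0\beta^t/\delta$ such bundles. Each determines $E_{i+1}(q)$ through its tag and owns at most $D$ edges of hop $i$. By (1), the stable queries whose tagged bundle owns their $i$-th edge have mass at most
$$\frac{8tDK_0\beta^t}{\delta}\cdot\frac D{N\rho^2}=\frac{4t\beta^t}{\rho}=\epsilon .$$

For every remaining query, an owner of $E_i(q)$ consists of buckets from $S_{i-1}(q)$. Let $\mathcal F_i$ consist of the pairs $(B,e)$ where $B$ has no tag, occurs in a stable query and owns the hop-$i$ edge $e$. We have lost mass at most $3\epsilon$, so $(*_i)$ holds. □

## 4 Applications

The statements below are asymptotic consequences of Sec. 3. We report no experiments, and our constants are too large to constrain instances as small as the five-relation graphs of Panigrahy et al. (2021).

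**Graph Traversal.** Fix $h$ and $t$, and let $w=\Theta(\log N)$. Under (A1), Claims 3.1 and 3.7 show that the optimal memory size is $\Theta(NR^{\lceil h/t\rceil})$. For six hops this gives:

| Reads $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Buckets, up to constants | $NR^6$ | $NR^3$ | $NR^2$ | $NR^2$ | $NR^2$ | $NR$ |

**Memory at Every Layer.** Let $R=N^{\Theta(1)}$, let $h$ and $w$ be at most polylogarithmic in $N$, and let $b\le(NR)^{1-\Omega(1)}$. With $h$ memory layers, $NR$ buckets and one read per layer suffice. With $h-1$ layers and $NR\,\mathrm{polylog}\,N$ buckets, Claim 3.8 forces $t=\Omega(\log N/\log\log N)$. This holds already for two hops.

**Spam Classification.** Consider documents of $h$ tokens from a vocabulary of size $V$. Let $h,w\le V^{o(1)}$ and $b\le V^{1-\Omega(1)}$. One flag per token gives an error-free classifier with $V$ buckets and $h$ reads. Split the vocabulary into $h$ parts and apply Claim 3.5 with $N=1$ and $R=\lfloor V/h\rfloor$. Any error-free classifier with $h-1$ reads then needs $V^{2-o(1)}$ buckets. The same bound holds for computing the exact sum of $h$ rows of an embedding table, since the rows can be the flags.

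**Butterfly Reachability.** Let the entities be $\mathbb Z_R^h$, and let $f_{i,r}$ add $r$ to coordinate $i$. If flags mark deleted edges, Problem 1.2 is source-to-sink reachability in a subgraph of the butterfly of degree $R$ and depth $h$. For fixed $h,t$, with $w=\Theta(\log R)$ and $b=0$, its error-free cell-probe space complexity is therefore $R^{h+\lceil h/t\rceil}$ up to polylogarithmic factors.

## 5 Discussion and Related Works

Under our assumptions, no sketch or learned addressing scheme improves on the memory exponent of tabulating short paths. The main remaining question concerns parallel reads. With $h-1$ layers and $t\ge h$ reads, the memory overhead lies between about $R^{1/t}$ and $R$, and we do not know where.

Claim 3.1 of Panigrahy et al. (2021) is an information bound for networks without memory. It does not restrict a network whose table can hold the data. Johnston et al. (2025) measure whether trained transformers answer two-hop questions by storing about $NR$ facts or all $NR^2$ answers. Deep et al. (2021) give time-space upper bounds for path queries in databases. Our own upper bound is standard block tabulation, in the style of Arlazarov et al. (1970).

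The closest lower bounds come from lopsided set disjointness, which is Problem 1.2 with $N=1$. Miltersen et al. (1998) proved the deterministic communication bound. Pătraşcu (2011) proved the randomized bound and derived space $NR^{\Omega(h/t)}/h$ for butterfly reachability when $R\ge w^2$. His result allows two-sided error, which our Claim 3.5 does not, but it does not separate $h-1$ reads from $h$. For $N=1$, a query can be spelled out in $t$ addresses once $M\ge R^{h/t}$, so the usual single-query reduction to communication cannot give the ceiling. If each bucket must answer for one specified set of tokens, the ceiling follows from the pigeonhole principle, as in the study of generating sets by few unions (Frein et al., 2008). Our proof removes all such restrictions on the encoding.

Sampling memory cells to compress the data goes back to Siegel (2004), Panigrahy et al. (2010) and Larsen (2012). Korten et al. (2025) and Ko (2025) obtain stronger bounds for small cells, for problems with highly independent answers and for random linear operators respectively. Path queries are of neither type, since paths that share edges have dependent answers. Our partition objective was suggested by the Dilworth truncation (Dilworth, 1944). Condition (3) plays the role that spreadness plays in the sunflower bound of Alweiss et al. (2021). To our knowledge, sampling optimized bundles and the resulting exponent $\lceil h/t\rceil$ are new.

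Finally, the induction in Claim 3.8 is in the spirit of round lower bounds for pointer chasing (Nisan and Wigderson, 1993). Here, however, the whole graph is preprocessed jointly, so a bucket may depend on every hop. Byramji et al. (2026) prove a much larger separation between adaptive and non-adaptive probes for sampling a distribution. Their cells are independent random symbols, whereas ours may be any encoding of the data.

## References

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

V. Arlazarov, E. Dinic, M. Kronrod, and I. Faradzev. On economical construction of the transitive closure of a directed graph. *Soviet Mathematics Doklady*, 11, 1970.

F. Byramji, D. M. Kane, J. Morris, and A. Ostuni. On the advantage of adaptivity for sampling with cell probes. *arXiv:2605.12873*, 2026.

S. Deep, X. Hu, and P. Koutris. General space-time tradeoffs via relational queries. *arXiv:2109.10889*, 2021.

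R. P. Dilworth. Dependence relations in a semi-modular lattice. *Duke Mathematical Journal*, 11, 1944.

Y. Frein, B. Lévêque, and A. Sebő. Generating all sets with bounded unions. *Combinatorics, Probability and Computing*, 17(5), 2008.

D. Johnston, S. Sanz, and N. Belrose. Examining two hop reasoning through information content scaling. *arXiv:2502.03490*, 2025.

Y. K. Ko. Lower bounds for linear operators. *arXiv:2509.02730*, 2025.

O. Korten, T. Pitassi, and R. Impagliazzo. Stronger cell probe lower bounds via local PRGs. In *FOCS*, 2025.

G. Lample, A. Sablayrolles, M. Ranzato, L. Denoyer, and H. Jégou. Large memory layers with product keys. In *NeurIPS*, 2019.

K. G. Larsen. Higher cell probe lower bounds for evaluating polynomials. In *FOCS*, 2012.

P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

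N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.

R. Panigrahy, X. Wang, and M. Zaheer. Sketch based memory for neural networks. In *AISTATS*, 2021.

M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM Journal on Computing*, 40(3), 2011.

A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing*, 33(3), 2004.

A. C. Yao. Should tables be sorted? *Journal of the ACM*, 28(3), 1981.
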